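# A Short Proof of the Update Bound for the Unconfused Multiclass Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louche and Ralaivola introduced UMA, a Perceptron-like algorithm for multiclass data whose labels are corrupted according to a known invertible confusion matrix. Their main result states that, given a margin $\theta$ and a sample of polynomial size, UMA makes $O(1/\theta^2)$ updates with high probability. We give a short proof with explicit constants. Each update vector is compared with its noise-free version on the same inputs, so that only the labels are random. One union bound and one potential function then suffice. The only outside result used is Hoeffding's inequality.

## 1 Introduction

**Context.** Consider unit vectors of $\mathbb R^d$ that fall into $Q$ classes, linearly separated with margin $\theta$. On correctly labelled data, the ultraconservative algorithms of Crammer and Singer [7] make at most $2/\theta^2$ updates. Louche and Ralaivola [12, 13] adapted these algorithms to labels corrupted according to a confusion matrix $C$. Their algorithm, UMA, updates along weighted sums of training points, with weights taken from $C^{-1}$. Their main result [13, Proposition 4] is that the $O(1/\theta^2)$ bound survives the noise.

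The difficulty is that UMA reuses one sample throughout, so the points it sums are selected by a classifier that depends on the noisy labels. In [13] this is handled by comparing update vectors with population averages, uniformly over classifiers. That argument uses a ghost sample, swapping permutations, covering numbers, the pseudo-dimension and Hoeffding's inequality. It then invokes the mistake bound of [7].

**Contributions.** We give a proof that keeps only Hoeffding's inequality from this list. The number of updates is a property of the training set, so no population average is needed. Once the inputs are fixed, UMA can only sum over polynomially many subsets of them (for given $d$ and $Q$), and a union bound covers them all. The resulting bound holds simultaneously for all selection rules, all ultraconservative step sizes and all starting points.

We also make explicit how the constants depend on $C$ and on the tolerances of the algorithm, which [13] leaves implicit. Two examples show that neither dependence can be removed.

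**Related Work.** The closest work is [13] and its conference version [12], which argue in the same way. We know of no other proof for UMA. Averaged Perceptron updates under label noise go back to Bylander [4] and Blum et al. [3]. Feldman, Guzmán and Vempala [10] analyse approximate averaged updates in the statistical query model, where an oracle supplies the estimates. Inverting the noise process to obtain unbiased estimates, as UMA does, also underlies the loss corrections of [15, 16]. For hardness results when $C$ may be singular, see [8].

Our ingredients are classical, and we claim only their use to shorten this proof. Angluin and Laird [2] handled label noise with Hoeffding's inequality and a union bound. Lemma 1 is a crude form of the count of Schläfli and Cover [6]. The squared distance to a solution is the potential of the relaxation method [1, 14]. It appears in a textbook proof of Perceptron convergence [9] and, with label noise, in [5].

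**Organization of the paper.** Section 2 gives the assumptions and the statement to be proved. Section 3 recalls the algorithm and contains the whole proof. Section 4 gives the two examples.

## 2 Setting and Problem

### 2.1 A Linear Concept Observed Through Noisy Labels

Let $\mathcal Q\doteq\{1,\dots,Q\}$ with $Q\ge2$. Let $X$ be a random unit vector of $\mathbb R^d$, and let $t:\mathbb R^d\to\mathcal Q$ give the true class. The training set $\{(\mathbf x_i,y_i)\}_{i=1}^n$ consists of independent copies of a pair $(X,Y)$. A matrix $W=[\mathbf w_1\cdots\mathbf w_Q]\in\mathbb R^{d\times Q}$ defines the classifier $\mathbf x\mapsto\arg\max_q\langle\mathbf w_q,\mathbf x\rangle$. Matrices carry the Frobenius inner product and norm. The assumptions are those of [13].

**Assumption 1 (Margin).** There are $\theta>0$ and $W^*$ with $\|W^*\|=1$ such that, almost surely,
$$\langle\mathbf w^*_{t(X)}-\mathbf w^*_r,X\rangle\ge\theta\qquad\text{for all }r\ne t(X).$$

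**Assumption 2 (Noise).** For a known matrix $C$, we have $\mathbb P(Y=k\mid X=\mathbf x)=C_{k\,t(\mathbf x)}$.

**Assumption 3.** The matrix $C$ has an inverse.

Since $\|\mathbf w_q^*-\mathbf w_r^*\|\le\sqrt2$, we have $\theta\le\sqrt2$. We write
$$\kappa\doteq\max_{q,k}|(C^{-1})_{qk}|.$$
Then $\kappa\ge1$, because $1=\sum_k(C^{-1})_{qk}C_{kq}$ is a convex combination of entries of $C^{-1}$.

### 2.2 Problem: Bounding the Number of Updates

The statement to be proved is [13, Proposition 4]:

> *If Assumptions 1–3 hold, a sample size polynomial in $d$, $1/\theta$, $Q$ and $1/\delta$ ensures that the number of updates of UMA is $O(1/\theta^2)$ with probability at least $1-\delta$.*

This formulation does not display the confusion matrix or the tolerances given to the algorithm. Proposition 3 below is the same statement with every constant written out.

## 3 Analysis of UMA

### 3.1 A Brief Reminder on the Algorithm

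UMA has a parameter $\alpha\ge0$. For a matrix $W$, classes $p,q$ and a set $A\subseteq\{1,\dots,n\}$, define
$$A_p(W)\doteq\{i:\langle\mathbf w_p-\mathbf w_k,\mathbf x_i\rangle\ge\alpha\ \text{ for all }k\ne p\},\qquad
\mathbf z_q(A)\doteq\frac1n\sum_{i\in A}(C^{-1})_{q\,y_i}\,\mathbf x_i .$$
The update vector $\mathbf z_{pq}$ of [13] is the $q$th row of $C^{-1}\Gamma^p$, where row $k$ of $\Gamma^p$ is $\frac1n\sum_{i\in A_p(W),\,y_i=k}\mathbf x_i^\top$. Expanding the product gives $\mathbf z_{pq}=\mathbf z_q(A_p(W))$.

**Algorithm 1 (UMA [13]).** Start from $W=W_0$ and repeat:

1. Select classes $p$ and $q$, and set $\mathbf z\leftarrow\mathbf z_q(A_p(W))$.
2. Form the error set $\mathcal E\leftarrow\{r\ne q:\langle\mathbf w_r-\mathbf w_q,\mathbf z\rangle\ge\alpha\}$.
3. If $\mathcal E\neq\emptyset$, choose $\tau\in\mathbb R^Q$ with $\tau_q=1$, $\tau_r\le0$ on $\mathcal E$, $\tau_r=0$ elsewhere, and $\sum_r\tau_r=0$. Make the *update* $W\leftarrow W+\mathbf z\tau^\top$.
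4. Stop if $\|\mathbf z\|<\eta$.

The choices in steps 1 and 3 may depend on the data in any way. The threshold $\eta\ge0$ quantifies the test "too small" of [13].

**Remark 1.** The pseudo-code in [13] takes $\alpha>0$ and $W_0=0$. In that case $\mathcal E$ is always empty, no update occurs, and the bound holds trivially. The statement has content when $\alpha=0$, as in the experiments of [13], or when $W_0\ne0$. We treat all these cases together, assuming only that $\alpha$ and $\eta$ are not both zero.

### 3.2 High Level Justification

We compare $\mathbf z_q(A)$ with the vector that the true labels would give on the same inputs:
$$\boldsymbol\mu_q(A)\doteq\frac1n\sum_{i\in A,\ t(\mathbf x_i)=q}\mathbf x_i .$$
Every set that UMA can use belongs to the family
$$\mathcal A\doteq\{A_p(W):p\in\mathcal Q,\ W\in\mathbb R^{d\times Q}\}.$$
This family is small and does not depend on the labels, so the two vectors are close for all $A\in\mathcal A$ at once. As a sum of points of class $q$, the vector $\boldsymbol\mu_q(A)$ has a margin proportional to its length, and $\mathbf z_q(A)$ nearly inherits it. Updates therefore move $W$ towards a fixed multiple of $W^*$.

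### 3.3 With High Probability, All Update Vectors Are Nearly Noise-Free

**Lemma 1.** *Let $f_1,\dots,f_n$ be affine functions on $\mathbb R^d$. As $\mathbf u$ ranges over $\mathbb R^d$, the set $\{i:f_i(\mathbf u)\ge0\}$ takes at most $(n+1)^d$ values.*

*Proof.* We use induction on $n$, the cases $n=0$ and $d=0$ being trivial. Group the points $\mathbf u$ by the set they produce for $f_1,\dots,f_{n-1}$. There are at most $n^d$ groups, and each is convex. The function $f_n$ splits a group in two only if it takes both a negative and a nonnegative value there. In that case $\{f_n=0\}$ is a hyperplane that meets the group. By the induction hypothesis applied inside this hyperplane, at most $n^{d-1}$ groups meet it. The total is at most $n^d+n^{d-1}\le(n+1)^d$. ∎

We use Hoeffding's inequality [11] in the following form: an average of $n$ independent variables with values in $[-\kappa,\kappa]$ differs from its expectation by more than $s$ with probability at most $2e^{-ns^2/(2\kappa^2)}$.

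**Proposition 1.** *Let $\varepsilon,\delta\in(0,1]$, put $M\doteq2d\kappa^2/\varepsilon^2$, and suppose that*
$$n\ \ge\ n_0(\varepsilon)\doteq2M\Big(dQ\ln(2dQM)+\ln\frac{2dQ}{\delta}\Big).$$
*Then, with probability at least $1-\delta$,*
$$\|\mathbf z_q(A)-\boldsymbol\mu_q(A)\|\le\varepsilon\qquad\text{for all }A\in\mathcal A\text{ and }q\in\mathcal Q.\tag{1}$$

*Proof.* Condition on $\mathbf x_1,\dots,\mathbf x_n$. This fixes $\mathcal A$. Each of its members is an intersection of $Q-1$ sets of the form $\{i:\langle\mathbf u,\mathbf x_i\rangle-\alpha\ge0\}$, so $|\mathcal A|\le(n+1)^{dQ}$ by Lemma 1.

The labels remain independent, and
$$\mathbb E\,(C^{-1})_{q\,y_i}=\sum_k(C^{-1})_{qk}C_{k\,t(\mathbf x_i)}=\mathbb 1\{t(\mathbf x_i)=q\}.$$
Hence $\mathbb E\,\mathbf z_q(A)=\boldsymbol\mu_q(A)$ for each fixed $A$. Each coordinate of $\mathbf z_q(A)$ is an average of $n$ independent variables in $[-\kappa,\kappa]$, those with $i\notin A$ being zero. If (1) fails, some coordinate of some $\mathbf z_q(A)$ deviates by more than $\varepsilon/\sqrt d$. By Hoeffding's inequality and a union bound, this has probability at most
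$$2dQ\,(n+1)^{dQ}e^{-n/M}.$$
With $B=2dQM\ge1$ we have $n+1\le B(1+n/B)\le Be^{n/B}$. The probability is therefore at most $2dQ\,B^{dQ}e^{-n/(2M)}$, which is at most $\delta$ when $n\ge n_0(\varepsilon)$. Averaging over the inputs completes the proof. ∎

The rest of the argument is deterministic. We discard the null event on which some $\mathbf x_i$ violates Assumption 1.

**Proposition 2.** *Suppose that (1) holds with $\varepsilon\le1$. Then every $\mathbf z=\mathbf z_q(A)$ with $A\in\mathcal A$ satisfies $\|\mathbf z\|\le2$ and*
$$\langle\mathbf w_q^*-\mathbf w_r^*,\mathbf z\rangle\ge\theta\|\mathbf z\|-3\varepsilon\qquad\text{for all }r\ne q.\tag{2}$$

*Proof.* Let $m$ be the number of terms in $\boldsymbol\mu_q(A)$. Then $\|\mathbf z\|\le m/n+\varepsilon\le2$. By Assumption 1 and (1),
$$\langle\mathbf w_q^*-\mathbf w_r^*,\mathbf z\rangle\ \ge\ \theta\,\frac mn-\sqrt2\,\varepsilon\ \ge\ \theta\|\mathbf z\|-(\theta+\sqrt2)\,\varepsilon ,$$
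and $\theta+\sqrt2<3$. ∎

The factor $\|\mathbf z\|$ in (2) matters. Proposition 2 of [13] asserts a margin of $\theta$ for the population version of $\boldsymbol\mu_q(A)$, whereas averaging gives only $\theta$ times the mass of the points summed. The next proof needs only (2).

### 3.4 Convergence and Stopping Criterion

**Proposition 3 (Main result).** *Let Assumptions 1–3 hold, let $\delta\in(0,1]$, and let $\rho\doteq\min\{1,\alpha+\eta\}>0$. If $n\ge n_0(\theta\rho/24)$, then with probability at least $1-\delta$, every run of UMA started at $W_0=0$ makes at most*
$$1+\frac{16}{\rho\,\theta^2}$$
*updates. On the same event, every run started at an arbitrary $W_0$ makes at most $1+(\|W_0\|+4/\theta)^2/\rho$ updates.*

*Proof.* Put $\varepsilon=\theta\rho/24$. By Proposition 1 we may assume (1). Define
$$\Phi(W)\doteq\Big\|W-\frac4\theta W^*\Big\|^2 .$$
Consider an update $\Delta=\mathbf z\tau^\top$. The numbers $-\tau_r$, for $r\in\mathcal E$, are nonnegative and sum to one. Step 2 of the algorithm and Proposition 2 therefore give
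$$
\begin{aligned}
\langle W,\Delta\rangle&=\sum_{r\in\mathcal E}(-\tau_r)\langle\mathbf w_q-\mathbf w_r,\mathbf z\rangle\ \le\ -\alpha,\\
\langle W^*,\Delta\rangle&=\sum_{r\in\mathcal E}(-\tau_r)\langle\mathbf w^*_q-\mathbf w^*_r,\mathbf z\rangle\ \ge\ \theta\|\mathbf z\|-3\varepsilon,\\
\|\Delta\|^2&=\|\tau\|^2\|\mathbf z\|^2\ \le\ 2\|\mathbf z\|^2\ \le\ 4\|\mathbf z\|.
\end{aligned}\tag{3}
$$
Consequently
$$\Phi(W+\Delta)-\Phi(W)=2\langle W,\Delta\rangle-\frac8\theta\langle W^*,\Delta\rangle+\|\Delta\|^2\ \le\ \rho-2\alpha-4\|\mathbf z\| .$$
An update with $\|\mathbf z\|<\eta$ ends the run. Every other update lowers $\Phi$ by at least $2\alpha+4\eta-\rho\ge\rho$. Since $\Phi\ge0$ and $\Phi(W_0)\le(\|W_0\|+4/\theta)^2$, the bound follows. ∎

The required sample size is
$$n_0(\theta\rho/24)=O\!\left(\frac{d\,\kappa^2}{\theta^2\rho^2}\Big(dQ\ln\frac{2dQ\kappa}{\theta\rho}+\ln\frac1\delta\Big)\right).$$
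It is polynomial in $d$, $1/\theta$, $Q$ and $\ln(1/\delta)$, as well as in $\kappa$ and $1/\rho$. This proves the statement of Section 2.2. We have not optimized the polynomial. The auxiliary Proposition 3 of [13] announces a smaller order in $d$ and $Q$, which the main statement does not require and which we do not claim.

Two further facts follow from the same estimates.

**Remark 2 (An absolute constant).** Let $0<\eta\le1$ and $n\ge n_0(\theta\eta/24)$, and suppose that step 3 uses $\mathbf z/\|\mathbf z\|$ in place of each nonzero $\mathbf z$. By (3) with $\varepsilon=\theta\eta/24$, an update with $\|\mathbf z\|\ge\eta$ changes $\Phi$ by at most $-8+\eta/\|\mathbf z\|+2\le-5$. With probability at least $1-\delta$, this normalized algorithm therefore makes at most $1+4/\theta^2$ updates from $W_0=0$.

**Remark 3 (What the stopping test certifies).** Let $\alpha=0$ and $0<\eta\le1$, and assume (1) with $\varepsilon=\theta\eta/24$. Suppose that $\|\mathbf z_{pq}\|<\eta$ for some $p\ne q$. If $A_p(W)$ contains $m$ points of true class $q$, then
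$$\theta\,\frac mn\le\sqrt2\,\|\boldsymbol\mu_q(A_p(W))\|\le\sqrt2\,(\eta+\varepsilon)\le2\eta .$$
So at most a fraction $2\eta/\theta$ of the training points have true class $q$ and predicted class $p$.

## 4 Examples

The examples below are not part of the proof. They show that the statement of Section 2.2 becomes false if its constants are required to be independent of $\rho$, or of $C$. Both have $Q=2$.

### 4.1 The Factor $1/\rho$ Is Needed

Fix $0<\rho\le1/12$ and any $\alpha,\eta\in[0,\rho]$, and let $C=I$. Take unit vectors $\mathbf a,\mathbf b\in\mathbb R^2$ with $\langle\mathbf a,\mathbf b\rangle=1/2$. The point $\mathbf a$ has class 1 and probability $1-5\rho$. The point $\mathbf b$ has class 2 and probability $5\rho$. Assumption 1 holds with $\theta=1/2$ and $W^*=[\mathbf a-\mathbf b,\ \mathbf b-\mathbf a]/\sqrt2$. With probability tending to one as $n$ grows, the frequency $s$ of $\mathbf b$ in the sample lies in $[4\rho,6\rho]$.

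Start from $W=c\,[\mathbf a,-\mathbf a]$ with $1/2\le c\le1$. When $\alpha=0$, this matrix is reached from $0$, with $c=1-s$, by selecting $(p,q)=(2,1)$ once.

Now select $(p,q)=(1,2)$ repeatedly. As long as $\langle\mathbf w_1-\mathbf w_2,\mathbf b\rangle\ge1/4$, all copies of $\mathbf b$ lie in $A_1(W)$, so $\mathbf z=s\mathbf b$. An update is made because $s/4\ge\alpha$, and the run continues because $s\ge\eta$. The inner product starts at $c\ge1/2$ and drops by $2s$ per update. The run thus makes at least $1/(8s)\ge1/(48\rho)$ updates, although $\theta$ is constant and there is no noise.

The same runs are valid for $\alpha=\eta=0$, so in that case there is no bound in terms of $\theta$ alone.

### 4.2 The Sample Size Must Depend on $C$

Let $d=1$, $X=1$ and $t(X)=1$, so that Assumption 1 holds with $\theta=1$. Take $\alpha=0$, $\eta=1/4$ and $W_0=0$. Given $n$, let $C$ have diagonal entries $\frac12+\gamma$ and off-diagonal entries $\frac12-\gamma$, where $\gamma=1/(2\sqrt n)$. This matrix is invertible.

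Write $z_q=\mathbf z_q(\{1,\dots,n\})$, and let $f$ be the frequency of the label 2. Inverting $C$ gives
$$z_1+z_2=1,\qquad z_2=\sqrt n\,(f-\mathbb Ef).$$
By the central limit theorem, $2z_2$ converges in law to a standard normal variable. For all large $n$, the event $z_2\in[\frac14,\frac34]$ therefore has probability greater than $1/5$.

On this event, always select $p\ne q$ with $w_p\ge w_q$. Then $A_p(W)$ is the whole sample, $\mathbf z=z_q\ge\eta$, and $\mathcal E=\{p\}$. UMA updates forever. Hence no sample size works for all invertible $C$.

## 5 Conclusion

The update bound for UMA follows from two facts. On fixed inputs, all the update vectors available to the algorithm are close to their noise-free versions. Each update, except possibly the last, then lowers the squared distance to $4W^*/\theta$ by a fixed amount. The proof never uses the law of the inputs, so it applies to any fixed unit vectors separated with margin $\theta$, provided their labels are corrupted independently according to $C$.
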